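\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\rd}{\,\mathrm{d}}

\title{The skewness exponent of scrambled Sobol' points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work bounds the skewness of scrambled net estimates of smooth integrals by $O(n^\epsilon)$, and by $O(n^{-1/2+\epsilon})$ for most random generator matrices. We find the rate for the first $n=2^m$ Sobol' points in dimension $s\ge3$, with any direction numbers, under random linear or nested uniform scrambling. For nonconstant integrands with continuous mixed partial derivatives up to order one in each variable, the skewness decays like a power of $n$. With order two it is $O(n^{-\beta(m)+\epsilon})$, and this exponent is exact when the derivatives are positive. Here $\beta$ is a nonconstant periodic function of $\log_2m$, determined by finitely many identities $A+B=C$ among binary polynomials. For $s=3$ it oscillates between $3/10$ and $3/4$. For $s\ge4$ it never exceeds $3/8$, while plain Monte Carlo has exponent $1/2$. It tends to zero uniformly in $m$ as $s\to\infty$.
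\end{abstract}

\section{Introduction}

Confidence intervals for randomized quasi-Monte Carlo (RQMC) are usually Student's $t$ intervals built from a few replicates. They did very well in the experiments of \cite{lnot}, and small skewness of the replicates is one proposed reason. Pan and Owen \cite{po} began the theory of that skewness, $\gamma$. They treat linearly scrambled base $2$ nets and integrands with two continuous mixed derivatives in each variable, and they assume that the variance is $\Omega(n^{-3})$. They prove that $\gamma=O(n^\epsilon)$ in general, that $\gamma=O(n^{-3/2+\epsilon})$ for $s\le2$, and that $\gamma=O(n^{-1/2+\epsilon})$ with high probability for random generator matrices.

The matrices in everyday use are those of Sobol' \cite{sobol}, and \cite{po} cautions that they might not behave like random ones. We ask how skewed scrambled Sobol' points really are when $s\ge3$. For smooth integrands the answer is a power of $n$ whose exponent does not converge.

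Let $n=2^m$, and let $E$ be the sum of the degrees of the polynomials that define the sequence. For every nonconstant integrand with one continuous mixed derivative in each variable, we show that
\begin{equation}\label{eq:first}
\gamma=O\bigl(n^{-3/(4E-6)+\epsilon}\bigr).
\end{equation}
This exponent is best possible for $s=3$, $4$ and $5$. With two derivatives in each variable we get $\gamma=O(n^{-\beta(m)+\epsilon})$ for a continuous function with $\beta(2m)=\beta(m)$. If those derivatives are positive, as for $\exp(x_1+\dots+x_s)$, then
$$\gamma=n^{-\beta(m)+o(1)}.$$
In three dimensions, this is $n^{-3/4+o(1)}$ when $m$ is a power of two and $n^{-3/10+o(1)}$ when $m$ is five times a power of two. In four or more dimensions $\beta(m)\le3/8$ for all $m$, so the rate that \cite{po} proved for random matrices fails for Sobol' points. The results hold for all direction numbers and need no variance assumption. They also apply to nested uniform scrambling, which \cite{po} leaves open along with the once differentiable case.

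Our approach is to write the third moment as a sum over triples in the dual net that add to zero. For Sobol' points these are triples of rational functions over $\F_2$. The dominant ones come from identities such as
$$z^3+(z+1)^3=z^2+z+1,$$
whose terms are made of the defining polynomials. Squaring is additive over $\F_2$, so each identity recurs whenever $m$ doubles. That causes the oscillation. The polynomial $abc$ theorem of Stothers \cite{stothers} and Mason \cite{mason} limits the effect of any identity, and that gives \eqref{eq:first}.

The same two mechanisms govern the syzygy gaps of Hilbert--Kunz theory, studied by Han \cite{han}, Monsky \cite{monsky} and Teixeira \cite{teixeira}. Our function $\tau$ below is a relative of their self-similar piecewise linear functions, though we do not use their theorems. Within QMC, Goda \cite{goda} and Suzuki \cite{suzuki} showed that the separation radius of two dimensional Sobol' points depends on the binary expansion of $m$. Other work on the shape of the error distribution includes Loh's central limit theorem for nested scrambles of $(0,m,s)$-nets \cite{loh}, and Pan's asymptotic symmetry theorem for linear scrambles and a class of infinitely differentiable integrands \cite{pan}. Neither gives a rate for the skewness of Sobol' points.

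Section~\ref{sec:back} describes the points and their Walsh analysis. Section~\ref{sec:skew} expresses the variance and third moment as sums over the dual net. Section~\ref{sec:sobol} defines $\beta$ and proves the main theorems. Section~\ref{sec:ex} computes $\beta$ in low dimensions and bounds it in high dimensions. Section~\ref{sec:disc} notes what remains open.

\section{Background and notation}\label{sec:back}

Throughout, $s\ge3$, $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. For $\bl\in\N_0^s$ we put $|\bl|=\sum_j\ell_j$, and the support of $\bl$ is $\{j\mid\ell_j>0\}$. For a set $u$ of coordinates, $\partial^u=\prod_{j\in u}\partial/\partial x_j$. A rational function has $\deg(A/B)=\deg A-\deg B$, with $\deg0=-\infty$. We write $a\lesssim b$ if $a\le Cb$ for all large $m$, where $C$ may depend on the integrand and on the polynomials $p_j$ below. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

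For $\alpha\in\{1,2\}$, let $\cf_\alpha$ be the set of $f:[0,1]^s\to\mathbb{R}$ whose mixed partial derivatives of order at most $\alpha$ in each variable exist and are continuous. Let $\cf_2^+$ contain those $f\in\cf_2$ for which all of these derivatives, other than $f$ itself, are strictly positive. We estimate $\mu=\int f(\bx)\rd\bx$ by $\hat\mu=n^{-1}\sum_{i=0}^{n-1}f(\bx_i)$ with $n=2^m$, and set
$$\sigma^2=\e\bigl((\hat\mu-\mu)^2\bigr),\qquad\mu_3=\e\bigl((\hat\mu-\mu)^3\bigr),\qquad\gamma=\mu_3/\sigma^3.$$

\subsection{The point construction}

Let $p_1,\dots,p_s\in\F_2[z]$ be distinct irreducible polynomials with degrees $e_j$, and let $E=\sum_je_j$. Only two of them can be linear, so $E\ge4$. Let $\cs$ be the set of products $\prod_jp_j^{h_j}$ with $h_j\in\N_0$. It has at most $(d+1)^{s-1}$ members of degree $d$.

We identify row $\ell$ of a generator matrix $C_j\in\F_2^{\N\times\N}$ with the series $r_{j\ell}=\sum_{i\ge1}C_j(\ell,i)z^{-i}$. Our only assumption on these matrices is that, for all $j$ and all $h\ge1$,
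\begin{equation}\label{eq:type}
r_{j1},\dots,r_{j,he_j}\quad\text{is a basis of}\quad\{Y/p_j^h\mid Y\in\F_2[z],\ \deg Y<he_j\}.
\end{equation}

The Sobol' sequence has $p_1=z$ and $C_1=I$, and $p_2=z+1,p_3,\dots$ are the primitive polynomials in order of nondecreasing degree. Whatever the direction numbers, $C_j$ is upper triangular with unit diagonal, so its rows are independent. Sobol's recurrence says that $p_jr_{j\ell}-r_{j,\ell-e_j}$ is a polynomial, where $r_{j\ell}=0$ for $\ell\le0$. Hence \eqref{eq:type} holds. This description of Sobol' matrices is standard \cite{tezuka,fl,dp}. Niederreiter's base $2$ sequence \cite{nied} uses all irreducible polynomials in order of degree. Its rows are $z^a/p_j^h$ for $0\le a<e_j$, ordered by $h$, so it too satisfies \eqref{eq:type}.

Let $\vec i$ be the binary digit vector of $i$, least significant digit first, and let $(a_{ij1},a_{ij2},\dots)^\tran=C_j\vec i$. Binary digit $\ell$ of the scrambled coordinate $x_{ij}$ is
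$$a_{ij\ell}+\xi_{j\ell}(a_{ij1},\dots,a_{ij,\ell-1})\bmod2$$
for independent random functions $\xi_{j\ell}:\F_2^{\ell-1}\to\F_2$. In nested uniform scrambling \cite{owen95}, $\xi_{j\ell}$ is uniform over all functions. In random linear scrambling \cite{mat} it is uniform over affine functions. Then $\vec x_{ij}=M_jC_j\vec i+\vec B_j$, where $M_j$ is a random unit lower triangular matrix and $\vec B_j$ is a random digital shift. We use infinite precision.

\begin{lemma}\label{lem:three}
The two scrambles give the same $\sigma^2$ and the same $\mu_3$ for every bounded measurable $f$.
\end{lemma}
\begin{proof}
Any set of at most three points of $\F_2^{\ell-1}$ is affinely independent. A uniform affine function therefore takes independent uniform values there, just as a uniform function does. So any three of the $\bx_i$ have the same joint distribution under both scrambles.
\end{proof}

All statements below refer to either scramble. The proofs use the linear one.

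\subsection{Fourier-Walsh decomposition}

For $\bk\in\N_0^s$ let $\wal_{\bk}(\bx)=(-1)^{\sum_j\vec k_j^\tran\vec x_j}$ and $\hat f(\bk)=\int f\,\wal_{\bk}$. Indices are added bitwise modulo $2$, written $\oplus$. The \emph{level} $\lev(k)$ is the position of the leading bit of $k$, so $\lev(0)=0$ and $\lev(1)=1$. We apply $\lev$ to vectors componentwise. The number of indices of level $\bl$ is
$$K(\bl)=\prod_j2^{\max(\ell_j-1,0)}\asymp2^{|\bl|}.$$
We put $f_{\bl}=\sum_{\lev(\bk)=\bl}\hat f(\bk)\wal_{\bk}$.

Let $k_{j\ell}$ be bit $\ell$ of $k_j$, and define $R_{\bk}=\sum_{j,\ell}k_{j\ell}r_{j\ell}$. By \eqref{eq:type} and partial fractions, $\bk\mapsto R_{\bk}$ is an additive bijection onto the rational functions of negative degree with denominator in $\cs$. Moreover
\begin{equation}\label{eq:pole}
\text{the order of the pole of $R_{\bk}$ at $p_j$ is }\lceil\lev(k_j)/e_j\rceil.
\end{equation}
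The coefficients of $R_{\bk}$ are the entries of $\sum_j\vec k_j^\tran C_j$. The dual net is therefore
$$\cd=\{\bk\in\N_0^s\mid\deg R_{\bk}<-m\}.$$
Let $M^\tran\bk$ have components $M_j^\tran\vec k_j$, and let $S(\bk)=(-1)^{\sum_j\vec k_j^\tran\vec B_j}$. Summing a character over $i$ gives
\begin{equation}\label{eq:char}
\frac1n\sum_{i=0}^{n-1}\wal_{\bk}(\bx_i)=S(\bk)\,\mathbf{1}\{M^\tran\bk\in\cd\}.
\end{equation}

We need both the size and the sign of $f_{\bl}$, and we get them from dyadic differences as in Yoshiki \cite{yoshiki}. Let $\varepsilon_{j,\ell}(\bx)$ be $1$ if digit $\ell$ of $x_j$ is one, and $-1$ otherwise. Let $O_{j,\ell}\,g(\bx)=(g(\bx)-g(\bx'))/2$, where $\bx'$ is $\bx$ with that digit flipped. This operator retains the Walsh terms with $k_{j\ell}=1$.

\begin{lemma}\label{lem:diff}
Let $\bl\ne\bz$ have support $v$, let $u\subseteq v$, and let $1\le L_j<\ell_j$ for $j\in u$. Suppose that $f\in\cf_1$, and that $f\in\cf_2$ if $u\ne\varnothing$. Then
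$$\Bigl(\prod_{j\in u}O_{j,L_j}\Bigr)f_{\bl}(\bx)=\phi(\bx)\prod_{j\in v}\frac{\varepsilon_{j,\ell_j}(\bx)}{2^{\ell_j+1}}\prod_{j\in u}\frac{\varepsilon_{j,L_j}(\bx)}{2^{L_j+1}},$$
where $\phi(\bx)$ is an average of values of $\partial^u\partial^vf$. If $u=\varnothing$, then $\phi(\bx)$ is an average of $g_v=\int\partial^vf\rd\bx_{-v}$ over points within $2^{1-\ell_j}$ of $x_j$ in each coordinate $j\in v$.
\end{lemma}
\begin{proof}
Let $A_{j,\ell}$ average $x_j$ over the dyadic interval of length $2^{-\ell}$ that contains it. This retains the Walsh terms with $\lev(k_j)\le\ell$, so
$$f_{\bl}=\prod_{j=1}^sA_{j,\ell_j}\prod_{j\in v}O_{j,\ell_j}f.$$
All of these operators commute. Applying the $O$'s to $f$ gives one factor $\varepsilon/2$ for each digit involved, times an iterated forward difference of $f$ with steps $2^{-\ell_j}$ for $j\in v$ and $2^{-L_j}$ for $j\in u$. The difference is taken at the point where those digits of $\bx$ are set to zero. It equals the product of its steps times an average of $\partial^u\partial^vf$. The $A$'s leave the signs unchanged and average further.
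\end{proof}

In particular $\|f_{\bl}\|_\infty\lesssim2^{-|\bl|}$ for $f\in\cf_1$, and $\sum_{\bl}f_{\bl}$ converges absolutely and uniformly to $f$ on $[0,1)^s$.

\section{Skewness}\label{sec:skew}

A \emph{triangle} is an ordered triple of nonzero indices with $\bk_1\oplus\bk_2\oplus\bk_3=\bz$. Its \emph{shape} is $\lambda=(\bl_1,\bl_2,\bl_3)$, where $\bl_i=\lev(\bk_i)$. Let $H_j$ and $L_j$ be the largest and smallest of the three levels in coordinate $j$. Either all three levels are zero, or two equal $H_j$ and the third is $L_j<H_j$. Write $H=(H_j)$ and $L=(L_j)$. A triangle is determined by choosing, in each coordinate, its low index and one of its high ones. So $K(H)K(L)$ triangles have shape $\lambda$. Define
$$I(\lambda)=\int f_{\bl_1}f_{\bl_2}f_{\bl_3}=\sum_{\text{triangles of shape }\lambda}\hat f(\bk_1)\hat f(\bk_2)\hat f(\bk_3).$$

The reduction of $\mu_3$ to triangles is from \cite{po}. We carry out the expectation over $M$ exactly.

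\begin{lemma}\label{lem:moments}
For $f\in\cf_1$,
\begin{equation}\label{eq:moments}
\sigma^2=\sum_{\bk\in\cd\setminus\{\bz\}}\frac{\|f_{\lev(\bk)}\|_2^2}{K(\lev(\bk))}
\quad\text{and}\quad
\mu_3=\sum_{\text{triangles in }\cd}\frac{I(\lambda)}{K(H)K(L)}.
\end{equation}
\end{lemma}
\begin{proof}
We may expand $\hat\mu-\mu$ by levels and take expectations term by term, because $\sum_{\bl}\|f_{\bl}\|_\infty<\infty$. Each $f_{\bl}$ is a finite Walsh sum to which \eqref{eq:char} applies. The signs are independent of $M$. The mean of $S(\bk_1)S(\bk_2)S(\bk_3)$ is one if $\bk_1\oplus\bk_2\oplus\bk_3=\bz$ and is zero otherwise.

If $\lev(k)=\ell\ge1$, then $M_j^\tran\vec k$ is row $\ell$ of $M_j$ plus some earlier rows. Given the earlier rows, it is uniform over the indices of level $\ell$. Applying this first to the low index and then to a high index in each coordinate shows that $M^\tran$ sends a triangle to a uniformly distributed triangle of the same shape. The probability that the image lies in $\cd$ is thus the number of triangles of shape $\lambda$ in $\cd$, divided by $K(H)K(L)$. Summing over triangles gives the formula for $\mu_3$. The same argument with $\bk_1=\bk_2$ and no third index gives $\sigma^2$.
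\end{proof}

\begin{lemma}\label{lem:I}
If $f\in\cf_\alpha$, then $|I(\lambda)|\lesssim2^{-2|H|-\alpha|L|}$ uniformly in $\lambda$. If $f\in\cf_2^+$, then $I(\lambda)\asymp2^{-2|H|-2|L|}$, and in particular $I(\lambda)>0$.
\end{lemma}
\begin{proof}
For $\alpha=1$, use $\|f_{\bl}\|_\infty\lesssim2^{-|\bl|}$ and $\sum_i|\bl_i|=2|H|+|L|$.

For $\alpha=2$, let $U=\{j\mid L_j\ge1\}$. For $j\in U$, bit $L_j$ of coordinate $j$ is set in the low index, and hence in exactly one of the two high indices. Let $u_i$ be the set of $j\in U$ for which that high index is $\bk_i$. Sorting the triangles by the $2^{|U|}$ possible partitions $(u_1,u_2,u_3)$ gives
$$I(\lambda)=\sum_{(u_1,u_2,u_3)}\int\prod_{i=1}^3\Bigl[\Bigl(\prod_{j\in u_i}O_{j,L_j}\Bigr)f_{\bl_i}\Bigr].$$
Apply Lemma~\ref{lem:diff} to each bracket. Every sign $\varepsilon_{j,H_j}$ or $\varepsilon_{j,L_j}$ that appears does so exactly twice. Therefore
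\begin{equation}\label{eq:I}
I(\lambda)=\prod_{j:H_j>0}4^{-H_j-1}\prod_{j\in U}4^{-L_j-1}\sum_{(u_1,u_2,u_3)}\int\phi_1\phi_2\phi_3,
\end{equation}
where each $\phi_i$ is an average of a derivative of $f$ of positive order. These averages are bounded. For $f\in\cf_2^+$ they are also bounded below by a positive constant.
\end{proof}

The upper bound in the next lemma is Owen's \cite{owen97}. The lower bound is the one assumed in \cite{po}.

\begin{lemma}\label{lem:var}
If $f\in\cf_1$ is not constant, then $n^{-3}\lesssim\sigma^2\lesssim m^{s-1}n^{-3}$. If $f\in\cf_2^+$, then $\sigma^2\asymp m^{s-1}n^{-3}$.
\end{lemma}
\begin{proof}
Let $\bk\in\cd\setminus\{\bz\}$ have $R_{\bk}=Y/Q$ in lowest terms. Then $\deg Q=m+r$ with $r\ge1$, and $\deg Y<r$. By \eqref{eq:pole}, the term of $\bk$ in \eqref{eq:moments} is $O(2^{-3\deg Q})$. So
$$\sigma^2\lesssim\sum_{r\ge1}(m+r)^{s-1}2^{r-3(m+r)}\lesssim m^{s-1}n^{-3}.$$

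If $f$ is not constant, then some $f_{\bl}$ with $\bl\ne\bz$ is nonzero, so $g_v\not\equiv0$ for some $v\ne\varnothing$. For $f\in\cf_2^+$ we may take $v=\{1,\dots,s\}$. By Lemma~\ref{lem:diff} and continuity of $g_v$, there is an $\ell_0\ge1$ such that $\|f_{\bl}\|_2\gtrsim2^{-|\bl|}$ whenever $\bl$ has support $v$ and $\min_{j\in v}\ell_j\ge\ell_0$.

There are $\gtrsim m^{|v|-1}$ products $Q=\prod_{j\in v}p_j^{h_j}$ with all $h_j\ge\ell_0$ and $m<\deg Q\le m+E$. Indeed, all exponents but one can be chosen freely in $[\ell_0,m/(2E)]$. For each such $Q$, the index with $R_{\bk}=1/Q$ lies in $\cd$. By \eqref{eq:pole} its level has support $v$, with $h_j\le\ell_j\le h_je_j$. It therefore contributes $\gtrsim n^{-3}$ to $\sigma^2$.
\end{proof}

\section{Sobol' generator matrices}\label{sec:sobol}

The triangles in $\cd$ will be sorted by the polynomial identity that they satisfy. An \emph{$abc$ triple} is an ordered triple $F=(F_1,F_2,F_3)$ of nonzero, pairwise coprime polynomials in $\F_2[z]$ with $F_1+F_2+F_3=0$. Let $G_F$ be the divisor of $F_1F_2F_3$ of largest degree that lies in $\cs$, and put
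$$D=D(F)=\max_i\deg F_i,\qquad\delta=\delta(F)=\deg G_F-2D.$$
We call $F$ \emph{exceptional} if $\delta>0$, and \emph{separable} if its members are not all squares. Squaring the members doubles both $D$ and $\delta$. Since $D\ge1$, every triple is uniquely the $N$th power of a separable one, with $N\in\{1,2,4,\dots\}$. Let $\theta=(E-2)/(E-1)$.

\begin{lemma}\label{lem:abc}
\begin{enumerate}
\item[(a)] Every triple has $\delta\le D-1$ and $\delta\le\theta D$. Every separable triple has $\delta\le E-2$.
\item[(b)] The number of triples with given $D$ and $\delta$ is $O(D^{s-1}2^{\max(-\delta,0)})$.
\item[(c)] Exceptional triples exist.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Over $\F_2$, exactly two members have degree $D$. So $\deg G_F\le3D-1$, that is, $\delta\le D-1$.

For separable $F$ we use the Mason--Stothers argument. The Wronskian $W=F_i'F_j+F_iF_j'$ is the same for every pair $i\ne j$. Using the member of low degree shows that $\deg W\le2D-2$. If $W=0$, then coprimality gives $F_i\mid F_i'$ for each $i$. Then each $F_i'=0$ and each $F_i$ is a square. So $W\ne0$. If $p_j^h$ divides a member, then $p_j^{h-1}$ divides $W$. Hence $\deg G_F-E\le2D-2$, that is, $\delta\le E-2$.

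A separable exceptional triple thus has $\delta/D\le\delta/(\delta+1)\le\theta$. Squaring preserves this ratio.

(b) There are $O(D^{s-1})$ choices of $G_F$, and at most $3^s$ ways to split it as $P_1P_2P_3$ with $P_i\mid F_i$. Fix one splitting that occurs, and one triple $F^*$ that has it. Let $V$ be the vector space of all $(F_1,F_2,F_3)$ with sum zero, $\deg F_i\le D$ and $P_i\mid F_i$. Consider the linear map on $V$ that sends $F$ to $F_iF_j^*+F_jF_i^*$. Its value is the same for every pair $i\ne j$, so it is a multiple of $P_1P_2P_3$ of degree at most $2D$. The image therefore has at most $2^{\max(1-\delta,0)}$ elements. A member of the kernel is a polynomial multiple of $F^*$ of degree at most $D$, so it is $0$ or $F^*$. Hence $|V|\le2^{1+\max(1-\delta,0)}$.

(c) Let $h=2^{e_3}-1$, $F_1=p_1^{e_2h}$ and $F_2=p_2^{e_1h}$. These are coprime, have equal degree, and are both $1$ modulo $p_3$. With $F_3=F_1+F_2$ we get $\delta\ge e_3$.
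\end{proof}

For real $m>0$ define
\begin{equation}\label{eq:tau}
\tau(m)=\sup_{F,N}\,\min\bigl(N\delta(F),\,m-ND(F)\bigr),\qquad
\beta(m)=\frac32-\frac{3\tau(m)}m,
\end{equation}
where $F$ ranges over separable exceptional triples and $N$ over $\{2^k\mid k\in\mathbb{Z}\}$. Allowing nonseparable exceptional $F$ would add no new terms. These functions depend only on the set $\{p_1,\dots,p_s\}$, and enlarging that set can only decrease $\beta$.

\begin{lemma}\label{lem:tau}
There is a $c_0>0$ with $\tau(m)\ge c_0m$ for all $m>0$. Any term of \eqref{eq:tau} that is at least $c_0m/2$ has $F$ in a finite set independent of $m$, and has $c_0m/(2E)\le N\le m$. The function $\beta$ is continuous, is constant on no interval, and satisfies $\beta(2m)=\beta(m)$. Finally,
\begin{equation}\label{eq:min}
\min_m\beta(m)=\frac32\min_{F\ \mathrm{exceptional}}\frac{D-\delta}{D+\delta}\ge\frac3{4E-6}.
\end{equation}
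\end{lemma}
\begin{proof}
Fix one separable exceptional $F$ and choose $N$ with $m/2<N(D+\delta)\le m$. Its term equals $N\delta\ge m\delta/(2(D+\delta))$, which gives $c_0$.

For any $F$ and $N$, a weighted average of the two arguments shows that
\begin{equation}\label{eq:peak}
\min(N\delta,m-ND)\le\frac{m\delta}{D+\delta},
\end{equation}
with equality at $m=N(D+\delta)$. Since $\delta\le E$, a term of size at least $c_0m/2$ must have $D\le2E/c_0$, along with $NE\ge c_0m/2$ and $N\le m$.

On any compact interval, then, $\tau$ is the maximum of finitely many terms. It is continuous, and on each linear piece it equals $a$ or $m-a$ for some $a>0$. So $\tau(m)/m$ is constant on no interval. Replacing $N$ by $2N$ gives $\tau(2m)=2\tau(m)$. Equation~\eqref{eq:min} follows from \eqref{eq:peak} and $\delta\le\theta D$.
\end{proof}

\begin{theorem}\label{thm:third}
Let $s\ge3$ and let the generator matrices satisfy \eqref{eq:type}. Then
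\begin{align*}
|\mu_3|&\lesssim m^{s-1}n^{-9/2-3/(4E-6)}&&\text{for }f\in\cf_1,\\
|\mu_3|&\lesssim m^{s-1}n^{-9/2-\beta(m)}&&\text{for }f\in\cf_2,\\
\mu_3&\gtrsim n^{-9/2-\beta(m)}&&\text{for }f\in\cf_2^+.
\end{align*}
\end{theorem}
\begin{proof}
Given a triangle in $\cd$, let $Q\in\cs$ be the least common denominator of the three functions $R_{\bk_i}$. Let $Y$ be the greatest common divisor of the polynomials $QR_{\bk_i}$. Then
$$R_{\bk_i}=YF_i/Q,\qquad i=1,2,3,$$
for an $abc$ triple $F$, and
\begin{equation}\label{eq:FQY}
Y\ne0,\qquad\gcd(Y,Q)=1,\qquad\deg Y<\deg Q-m-D.
\end{equation}
Conversely, every $(F,Q,Y)$ with $Q\in\cs$ that satisfies \eqref{eq:FQY} comes from exactly one triangle in $\cd$.

Suppose that $p_j$ has multiplicity $h$ in $Q$ and $h'$ in $G_F$. The three pole orders at $p_j$ are then $h$, $h$ and $h-\min(h,h')$. Put $g=\deg\gcd(Q,G_F)$. By \eqref{eq:pole}, $|H|$ is within $E$ of $\deg Q$, and $|L|$ is within $E$ of $\deg Q-g$. By Lemma~\ref{lem:I}, for $f\in\cf_\alpha$ the term of this triangle in \eqref{eq:moments} has absolute value
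\begin{equation}\label{eq:term}
\lesssim2^{-3|H|-(1+\alpha)|L|}\asymp2^{-(4+\alpha)\deg Q+(1+\alpha)g}.
\end{equation}
For $f\in\cf_2^+$ the term is positive and has exactly this order with $\alpha=2$. For any triple $F$ we write $\tau_F=\min(\delta,m-D)$.

We begin with the lower bound. By Lemma~\ref{lem:tau}, for large $m$ the supremum in \eqref{eq:tau} is attained with $N\ge1$. So some triple $F$ has $\tau_F=\tau(m)$. Starting from $1$, multiply by one $p_j$ at a time, so as to pass through $G_F$ and continue beyond it. This chain contains a $Q$ with $m+D<\deg Q\le m+D+E$, and one of $Q$ and $G_F$ divides the other. Thus
$$g=\min(\deg Q,\deg G_F)\ge2D+\tau(m).$$
The triangle with $Y=1$ contributes $\gtrsim n^{-6}2^{3\tau(m)}=n^{-9/2-\beta(m)}$, and all other terms are positive.

For the upper bounds, fix $F$ and write $\deg Q=m+D+r$ with $r\ge1$. There are $O((m+D+r)^{s-1})$ choices of $Q$ and fewer than $2^r$ choices of $Y$. Also
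$$g-2D\le\min(\delta,m-D+r)\le\tau_F+r.$$
When we insert these into \eqref{eq:term}, the power of $2^r$ is $1-(4+\alpha)+(1+\alpha)=-2$. Summing over $r$ gives
\begin{equation}\label{eq:sumF}
|\mu_3|\lesssim n^{-4-\alpha}\sum_F(m+D)^{s-1}2^{w(F)},\qquad w(F)=(1+\alpha)\tau_F-(2-\alpha)D.
\end{equation}

If $\delta\le0$, then $w(F)\le2\delta+\min(0,m-D)$ for both values of $\alpha$. By Lemma~\ref{lem:abc}(b), these triples contribute to the sum in \eqref{eq:sumF} at most a constant times
$$\sum_{D\ge1}\sum_{\delta\le0}D^{s-1}(m+D)^{s-1}2^{\delta+\min(0,m-D)}\lesssim m^{2s-1}.$$

For exceptional triples we have $w(F)\le\rho\tau_F$, where
$$\rho=3\quad\text{if }\alpha=2,\qquad\rho=2-\frac1\theta=\frac{E-3}{E-2}>0\quad\text{if }\alpha=1.$$
The second case uses $D\ge\delta/\theta\ge\tau_F/\theta$. By Lemma~\ref{lem:abc} there are $O(D^s)$ exceptional triples for each $D$. We split them into three groups.
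\begin{itemize}
\item Those with $D>m$ have $\tau_F=m-D$, and contribute $O(m^{2s-1})$.
\item Those with $D\le m$ and $\tau_F<c_0m/2$ contribute $O(m^{2s}2^{\rho c_0m/2})$.
\item The rest are $O(1)$ in number by Lemma~\ref{lem:tau}. Each has $\tau_F\le\tau(m)$, so they contribute $O(m^{s-1}2^{\rho\tau(m)})$.
\end{itemize}
Because $\tau(m)\ge c_0m$, the last bound dominates the others, and
$$|\mu_3|\lesssim m^{s-1}n^{-4-\alpha}2^{\rho\tau(m)}.$$
For $\alpha=2$ this is the claim. For $\alpha=1$, \eqref{eq:min} gives $\tau(m)\le m(E-2)/(2E-3)$, and
$$-5+\frac{E-3}{2E-3}=-\frac92-\frac3{4E-6}.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:main}
Let $s\ge3$, let the generator matrices satisfy \eqref{eq:type}, and let $f$ be nonconstant. Under either scramble,
\begin{gather*}
|\gamma|\lesssim m^{s-1}n^{-3/(4E-6)}\quad\text{for }f\in\cf_1,\qquad
|\gamma|\lesssim m^{s-1}n^{-\beta(m)}\quad\text{for }f\in\cf_2,\\
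m^{-3(s-1)/2}n^{-\beta(m)}\lesssim\gamma\lesssim m^{-(s-1)/2}n^{-\beta(m)}\quad\text{for }f\in\cf_2^+.
\end{gather*}
For $f\in\cf_2^+$, the limit points of $-\log\gamma/\log n$ fill the nondegenerate interval $[\min\beta,\max\beta]$.
\end{theorem}
\begin{proof}
The bounds combine Theorem~\ref{thm:third} with Lemma~\ref{lem:var}. The last claim follows from Lemma~\ref{lem:tau}, since the values $\log_2m$ for $m\in\N$ are dense modulo one.
\end{proof}

Positivity serves only to rule out cancellation, and cancellation is rare in the following sense.

\begin{corollary}
Let $f\in\cf_2$ and $f_+\in\cf_2^+$. For almost every real $a$, the integrand $f+af_+$ has $|\gamma|=n^{-\beta(m)+o(1)}$.
\end{corollary}
\begin{proof}
For each large $m$, $\mu_3(f+af_+)$ is a cubic in $a$ with leading coefficient $\mu_3(f_+)>0$. Its modulus is at least $m^{-6}\mu_3(f_+)$ unless $a$ is within $m^{-2}$ of a root. That excludes a set of measure at most $6m^{-2}$. By the Borel--Cantelli lemma, almost every $a$ is excluded only finitely often. The function $f+af_+$ is constant for at most one $a$, so Theorem~\ref{thm:third} and Lemma~\ref{lem:var} finish the proof.
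\end{proof}

\section{Examples}\label{sec:ex}

The first five Sobol' polynomials are
$$z,\quad y=z+1,\quad q=z^2+z+1,\quad c=z^3+z+1,\quad\bar c=z^3+z^2+1.$$
The substitution $z\mapsto z+1$ swaps the cubics and permutes the other three, so the order of the cubics does not affect $\beta$. The following identities can be checked by expanding them. Each is a separable triple with all of its factors in $\cs$, so each has $\delta=D-1$.
$$\begin{array}{llc}
\text{identity}&(D,\delta)&\text{available for}\\\hline
z^3+y^3=q&(3,2)&s\ge3\\
z^4+y^2q=c&(4,3)&s\ge4\\
z^5+qc=y^4&(5,4)&s\ge4\\
q^3+z^3c=y^5&(6,5)&s\ge4\\
z^7+y^7=c\bar c&(7,6)&s\ge5\\
c^3+\bar c^3=zyq^3&(9,8)&s\ge5
\end{array}$$

\begin{theorem}\label{thm:low}
For the Sobol' sequence with $s=3$, and $N$ a power of two,
$$\beta(m)=\begin{cases}9N/m-3/2,&4N\le m\le5N,\\3/2-6N/m,&5N\le m\le8N.\end{cases}$$
For $s=4$, the graph of $\tau$ on $[7,14]$ is the polygonal line through
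$$(7,3),\ (8,3),\ (9,4),\ (10,4),\ (11,5),\ (13,5),\ (14,6).$$
The extreme values of $\beta$ are
$$\begin{array}{c|ccc}
s&3&4&5\\\hline
E&4&7&10\\
\min\beta&3/10&3/22&3/34\\
\max\beta&3/4&3/8&3/10
\end{array}$$
Thus the exponent in \eqref{eq:first} is optimal in these dimensions, and $\beta\le3/8$ for all $s\ge4$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:abc}(a), every term in \eqref{eq:tau} is at most $\min(N\delta,m-N(\delta+1))$ for some $1\le\delta\le E-2$. This expression does not decrease when $(\delta,N)$ is replaced by $(2\delta,N/2)$. So we need only consider $(E-2)/2<\delta\le E-2$. That means $\delta=2$ for $s=3$, and $\delta\in\{3,4,5\}$ for $s=4$. The identities above realize all of these with $D=\delta+1$.

For $s=3$ and $4N\le m\le8N$ this gives $\tau(m)=\min(2N,m-3N)$. Smaller scales give at most $N$ and larger ones at most $m-6N$, so they do not contribute. For $s=4$ and $7\le m\le14$, the maximum is attained among the pairs $(ND,N\delta)=(4,3),(5,4),(6,5),(8,6)$, which gives the stated line. The extremes of $\tau(m)/m$ occur at vertices.

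For $s=5$, the pair $(9,8)$ gives equality in \eqref{eq:min}. The pairs $(6,5)$, $(7,6)$, $(9,8)$ and $(12,10)$ put the graph of $\tau$ on or above the polygonal line through
$$(11,5),\ (12,5),\ (13,6),\ (15,6),\ (17,8),\ (20,8),\ (22,10).$$
Hence $\tau(m)\ge2m/5$ and $\beta\le3/10$. A term exceeding $8$ at $m=20$ would need $N\delta>8$ and $ND<12$. As $\delta\le8$, this forces $N\ge2$. Then $N\delta\ge10$ and $ND\ge N\delta+N\ge12$, a contradiction. So $\tau(20)=8$ and $\beta(20)=3/10$.
\end{proof}

The first identity can be seen directly in the generator matrices. Take $s=3$, $m=5N-1$ with $N\in\{1,2,4,\dots\}$, and $Q=(z^3y^3q)^N$. The functions $z^{3N}/Q$, $y^{3N}/Q$ and $q^N/Q$ have degree below $-m$ and sum to zero, so they form a triangle in $\cd$. The $j$th one has no pole at $p_j$. Their partial fractions are therefore $X_2+X_3$, $X_1+X_3$ and $X_1+X_2$, where $X_j$ has poles only at $p_j$. It follows that $X_1$, $X_2$ and $X_3$ have the same first $m$ coefficients. These are not all zero, because $\deg X_1\ge-3N$. So the first $3N$, $3N$ and $2N$ rows of the three $m\times m$ Sobol' matrices span spaces with a common nonzero vector.

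Pan and Owen \cite{po} define $T$ as the least integer $T'\ge0$ such that three of these row spaces meet only in zero whenever their row counts add to $2m-T'$. They give a specially built net with bounded $t$ and unbounded $T$. We see that the Sobol' net itself has $T\ge2N-1=(2m-3)/5$ for these $m$.

This one triangle also affects the quadratic $f=x_1x_2+x_1x_3+x_2x_3$. All terms in \eqref{eq:I} are nonnegative for this $f$. Our triangle has $L=\bz$, $|H|\le8N$ and $\phi_1=\phi_2=\phi_3=1$. Hence $\mu_3\gtrsim2^{-24N}$, and by Theorem~\ref{thm:main} and Lemma~\ref{lem:var}, $\gamma=n^{-3/10+o(1)}$ along $m=5N-1$.

Next we let the dimension grow. Part (a) below adapts the pigeonhole argument that Stewart and Tijdeman \cite{st} used to construct integer $abc$ triples.

\begin{theorem}\label{thm:high}
\begin{enumerate}
\item[(a)] For the Sobol' sequence, $\max_m\beta(m)=O(\log\log s/\log s)$ as $s\to\infty$, with an absolute constant.
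\item[(b)] For Niederreiter's base $2$ sequence with $s\ge4$,
$$\frac3{4E-6}\le\min_m\beta(m)\le\frac3{E-4}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $d$ be the largest integer such that all primitive polynomials of degree at most $d$ are used. Then $s\le2^{d+2}$. There are $P=\varphi(2^d-1)/d$ primitive polynomials of degree $d$. An integer $a$ with $\omega$ distinct prime factors has $\varphi(a)\ge a/(\omega+1)$, so $P\ge2^d/(4d^2)$. Put $\eta=\lceil\log_2(8d^3)\rceil$, and take $s$ large enough that $d>\eta$.

By periodicity we may assume that $2d^2\le m<4d^2$. Let $u=\lfloor m/(2d)\rfloor$, so $d\le u<2d$, and let $b=u(d-\eta)$. The number of distinct products of $u$ primitive polynomials of degree $d$, with repetition allowed, is at least $(P/u)^u\ge2^b$. They all have constant term one, so they lie in $2^{b-1}$ residue classes modulo $z^b$. Two of them are therefore congruent. Removing their common factors leaves distinct coprime $F_1,F_2\in\cs$ of equal degree $D\le ud\le m/2$, with $z^b\mid F_1+F_2$. This triple has $\delta\ge b$. Therefore
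$$\tau(m)\ge b\ge\frac m2\Bigl(1-\frac1d\Bigr)\Bigl(1-\frac\eta d\Bigr),$$
and $\beta(m)\le3(1+\eta)/(2d)=O(\log d/d)$.

(b) The lower bound is \eqref{eq:min}. Let $d\ge2$ be the largest integer such that all irreducible polynomials of degree at most $d$ are used. Then $E\le\sum_{i=1}^{d+1}2^i=2^{d+2}-2$. We have
\begin{equation}\label{eq:field}
z^{2^d-1}+(z+1)^{2^d-1}=\frac{z^{2^d}+z}{z^2+z},
\end{equation}
and every irreducible factor of the right side has degree dividing $d$. This triple has $(D,\delta)=(2^d-1,2^d-2)$. By \eqref{eq:min},
$$\min\beta\le\frac3{2^{d+2}-6}\le\frac3{E-4}.\qedhere$$
\end{proof}

When $2^d-1$ is prime, all irreducible polynomials of degree $d$ are primitive, so \eqref{eq:field} also applies to Sobol' points. Taking $d=5$ shows that $\min\beta\le3/122$ for every $s\ge13$.

\section{Discussion}\label{sec:disc}

In each fixed dimension $s\ge3$, the skewness of scrambled Sobol' points vanishes at a polynomial rate for nonconstant $f\in\cf_1$. That supports the explanation of \cite{lnot} proposed in \cite{po}. The rate is nevertheless slow. For $f\in\cf_2^+$ and $s\ge4$ it is slower than the $n^{-1/2}$ of independent sampling. By Theorem~\ref{thm:high}(a), no positive exponent works in all dimensions, even along a favorable subsequence of the sample sizes $2^m$. Tuning the direction numbers, as in \cite{jk}, cannot change $\beta$.

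Our bounds are asymptotic and their constants depend on the polynomials, so they do not predict the skewness at a given $n$. They concern only the second and third moments, and do not by themselves bound the coverage error of a confidence interval.

Three questions remain. For $f\in\cf_2^+$ our upper and lower bounds differ by a factor $m^{s-1}$, and we have not found the exact logarithmic factor. For Sobol' points in high dimensions, we know only that $\min\beta$ lies between constant multiples of $1/E$ and $\log\log s/\log s$. Finally, sequences built from function fields of higher genus also admit squaring and an $abc$ theorem. It would be interesting to know whether a suitable choice of field and places can bring their exponent close to $3/2$ with a small quality parameter $t$.

\begin{thebibliography}{99}

\bibitem{dp} J.~Dick and F.~Pillichshammer. \emph{Digital Nets and Sequences}. Cambridge University Press, 2010.

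\bibitem{fl} H.~Faure and C.~Lemieux. Irreducible Sobol' sequences in prime power bases. \emph{Acta Arithmetica}, 173:59--80, 2016.

\bibitem{goda} T.~Goda. The Sobol' sequence is not quasi-uniform in dimension 2. \emph{Proceedings of the American Mathematical Society}, 152(8):3209--3213, 2024.

\bibitem{han} C.~Han. \emph{The Hilbert--Kunz function of a diagonal hypersurface}. PhD thesis, Brandeis University, 1991.

\bibitem{jk} S.~Joe and F.~Y. Kuo. Constructing Sobol' sequences with better two-dimensional projections. \emph{SIAM Journal on Scientific Computing}, 30(5):2635--2654, 2008.

\bibitem{lnot} P.~L'Ecuyer, M.~K. Nakayama, A.~B. Owen, and B.~Tuffin. Confidence intervals for randomized quasi-Monte Carlo estimators. In \emph{Proceedings of the 2023 Winter Simulation Conference}, 2023.

\bibitem{loh} W.-L. Loh. On the asymptotic distribution of scrambled net quadrature. \emph{Annals of Statistics}, 31(4):1282--1324, 2003.

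\bibitem{mason} R.~C. Mason. \emph{Diophantine Equations over Function Fields}. Cambridge University Press, 1984.

\bibitem{mat} J.~Matou\v{s}ek. On the $L^2$-discrepancy for anchored boxes. \emph{Journal of Complexity}, 14:527--556, 1998.

\bibitem{monsky} P.~Monsky. Mason's theorem and syzygy gaps. \emph{Journal of Algebra}, 303:373--381, 2006.

\bibitem{nied} H.~Niederreiter. Low-discrepancy and low-dispersion sequences. \emph{Journal of Number Theory}, 30:51--70, 1988.

\bibitem{owen95} A.~B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, pages 299--317. Springer, 1995.

\bibitem{owen97} A.~B. Owen. Scrambled net variance for integrals of smooth functions. \emph{Annals of Statistics}, 25(4):1541--1562, 1997.

\bibitem{pan} Z.~Pan. Quasi-Monte Carlo confidence intervals using quantiles of randomized nets. arXiv:2504.19138, 2025.

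\bibitem{po} Z.~Pan and A.~B. Owen. Skewness of a randomized quasi-Monte Carlo estimate. arXiv:2405.06136, 2024.

\bibitem{sobol} I.~M. Sobol'. The distribution of points in a cube and the accurate evaluation of integrals (in Russian). \emph{Zh. Vychisl. Mat. i Mat. Fiz.}, 7:784--802, 1967.

\bibitem{st} C.~L. Stewart and R.~Tijdeman. On the Oesterl\'e--Masser conjecture. \emph{Monatshefte f\"ur Mathematik}, 102:251--257, 1986.

\bibitem{stothers} W.~W. Stothers. Polynomial identities and Hauptmoduln. \emph{Quarterly Journal of Mathematics}, 32:349--370, 1981.

\bibitem{suzuki} K.~Suzuki. Exact $\ell^\infty$-separation radius of Sobol' sequences in dimension 2. arXiv:2508.14803, 2025.

\bibitem{teixeira} P.~Teixeira. Syzygy gap fractals---I. Some structural results and an upper bound. arXiv:1008.0583, 2010.

\bibitem{tezuka} S.~Tezuka. Polynomial arithmetic analogue of Halton sequences. \emph{ACM Transactions on Modeling and Computer Simulation}, 3(2):99--107, 1993.

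\bibitem{yoshiki} T.~Yoshiki. Bounds on Walsh coefficients by dyadic difference and a new Koksma-Hlawka type inequality for quasi-Monte Carlo integration. \emph{Hiroshima Mathematical Journal}, 47(2):155--179, 2017.

\end{thebibliography}
\end{document}
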